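# On the relaxation time of finite Metropolis algorithms under reheating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite generalized Metropolis algorithm kept at inverse temperature $\beta$ relaxes in a time of order $\exp(\beta H_3)$. We ask how slow it can become when the inverse temperature varies in time within $[\theta\beta,\beta]$, so that the chain is only ever heated. For an irreducible and aperiodic rate matrix with $\kappa+1\ge2$ wells, counted with their periods, the worst exponent is at most $(1+(1-\theta^2)(\kappa-1))H_3$. Classical algorithms come arbitrarily close to the same expression with $\theta$ in place of $\theta^2$, so the optimal factor for unrestricted heating is $\kappa$. For lazy classical algorithms in which each oriented edge has its own unrestricted heating, the worst exponent is exactly that of Dobrushin's coefficient at large fixed times. With a single temperature it is not determined by the rate matrix: on suitable landscapes it jumps from $H_3$ to nearly Dobrushin's exponent under an arbitrarily small change of the proposal kernel.

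*AMS subject classifications.* Primary 60J10; secondary 60F10, 65C40.

*Key words and phrases.* Generalized Metropolis algorithm, relaxation time, nonmonotone schedule, Dobrushin's coefficient, delaying effect, spanning forests, temperature ratchet.

## 1. Introduction

Catoni [2] identified the exponent $H_3$ of the relaxation time of a generalized Metropolis algorithm. Miclo [11] then showed that the singular gap of a fixed power of the kernel has the same exponent, whereas Dobrushin's coefficient may have a larger one. We will see that this delaying effect can become a true slowing down when the chain is heated. We first recall the setting.

Let $(P_\beta)_{\beta\ge0}$ be stochastic matrices on a finite set $S$, with an irreducible and aperiodic rate matrix $V:S^2\to[0,+\infty]$. We assume that $P_\beta(x,y)=0$ when $V(x,y)=+\infty$, and that for every $\varepsilon>0$ the other entries satisfy

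$$C_\varepsilon^{-1}e^{-\beta(V(x,y)+\varepsilon)}\le P_\beta(x,y)\le C_\varepsilon e^{-\beta(V(x,y)-\varepsilon)},\qquad \beta\ge 0.\tag{1}$$

Up to a shift of $\beta$, this is the large deviation hypothesis of [11]. We call the algorithm *classical* if

$$P_\beta(x,y)=Q(x,y)e^{-\beta(U(y)-U(x))_+},\qquad x\ne y,$$

for an energy $U$ and an irreducible reversible proposal kernel $Q$ with $Q(x,x)\ge1/2$.

Dobrushin's coefficient is $a(P)=\min_{x,y}\sum_zP(x,z)\wedge P(y,z)$. A *schedule* is a deterministic sequence $b=(b_n)_{n\ge1}$ of nonnegative numbers. The associated chain $(X_n)$ makes its $n$th step with $P_{b_n}$, and its relaxation time is

$$\tau(b)=\inf\{n:a(P_{b_1}\cdots P_{b_n})\ge1/2\}.$$

For the constant schedule $\beta$, this time is $\exp(\beta H_3+o(\beta))$ [11, Proposition 2.1]. The exponent of Dobrushin's coefficient at fixed times is

$$\bar h(\infty)=\min_{n\ge1}\ \lim_{\beta\to\infty}-\beta^{-1}\ln a(P_\beta^n)\ \ge H_3 .$$

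Heating makes every rare transition more likely, so one might expect $H_3$ to remain an upper bound as long as the temperature stays above $1/\beta$. To test this, we define for $0\le\theta\le1$

$$H_4(\theta)=\limsup_{\beta\to\infty}\beta^{-1}\ln\sup\{\tau(b):\theta\beta\le b_n\le\beta\text{ for all }n\}.$$

Put $l=\operatorname{card}(S)!$ and let $\bar V$ be the rate matrix of $(P_\beta^l)$. A *well* is a closed communicating class of the directed graph $\{\bar V=0\}$. In the classical case, the wells are the local minima of $U$, a plateau counting once. In general, each closed class of $\{V=0\}$ is split into its periodic classes. We write $\kappa+1$ for the number of wells.

**THEOREM 1.1.** *If $\kappa\ge1$, then for every $0\le\theta\le1$,*

$$H_3\le H_4(\theta)\le\min\Big\{\bar h(\infty),\ \big(1+(1-\theta^2)(\kappa-1)\big)H_3\Big\}.$$

*Conversely, for all $\kappa\ge1$, $0\le\theta\le1$ and $\varepsilon>0$, there is a classical algorithm with $\kappa+1$ wells and $H_3=1$ such that*

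$$H_4(\theta)\ge1+(1-\theta)(\kappa-1)-\varepsilon .$$

Thus $H_4(0)\le\kappa H_3$, with the best possible constant. For $0<\theta<1$, the largest value of $H_4(\theta)/H_3-1$ is determined within a factor $1+\theta$, which we have not been able to remove. In particular, over all landscapes, $1/\kappa$ is the order of the relative fluctuation of temperature at which the exponent starts to change appreciably. For the time needed to reach a global minimum, we obtain the exact constant $1+(1-\theta)(\kappa-1)$.

The other upper bound is exact on every classical landscape if the heating may be local.

**THEOREM 1.2.** *In a classical algorithm, let each oriented edge $(x,y)$ have its own inverse temperature $b_n(x,y)\in[0,\beta]$ at step $n$. The supremum of the resulting relaxation times is $\exp(\beta\bar h(\infty)+o(\beta))$.*

Since $H_3$ and $\bar h(\infty)$ are both given by path formulas in $V$, it is natural to look for such a formula for $H_4(\theta)$. Our last theorem shows that none exists when $\theta<1$. Say that a schedule is *$\eta$-slow* if $e^{\eta b_n}$ changes by at most $1$ at each step. It then never moves faster than the schedule $\eta^{-1}\ln n$ does at the same temperature.

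**THEOREM 1.3.** *Let $K>1$ and $0<\theta<1$. There are a finite set $S$, an energy $U$ with a unique global minimum $g$, and proposal kernels $(Q_p)_{0<p<1}$, affine in $p$, whose classical algorithms have the same rate matrix, satisfy $\bar h(\infty)=KH_3>0$, and behave as follows.*

*(i) If $p\le1/2$, then $H_4(0)=H_3$. Moreover, $\mathbb P[X_n=g]\to1$ for every schedule with $b_n\to\infty$ and $\limsup b_n/\ln n<1/H_3$.*

*(ii) If $p>1/2$, then $H_4(\theta)\ge\theta\bar h(\infty)$, even if only $\theta H_3$-slow schedules are allowed. Moreover, for $2H_3\le k<\theta\bar h(\infty)$, there is a $\theta H_3$-slow schedule with*

$$(\theta-o(1))\ln n\le kb_n\le\ln n$$

*under which the chain, started at a suitable point, avoids $g$ forever with positive probability.*

The sharp results on simulated annealing concern monotone schedules (Hajek [7]), or schedules slow enough for equilibrium to be followed (Holley and Stroock [9]). Part (ii) shows that monotonicity cannot be dropped from Hajek's theorem, even if its critical constant is multiplied by an arbitrary fixed factor. The bound by $\bar h(\infty)$ is the older argument of [5, 12, 1]. To our knowledge it was the only general bound available for $\theta<1$, and it does not approach $H_3$ as $\theta\to1$. Tsitsiklis [17] allowed the transition probabilities to fluctuate by bounded factors, while here they fluctuate by exponentially large ones.

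Several ideas come from elsewhere. Hajek and Sasaki [8] showed that reheating can help, and Saloff-Coste and Zúñiga [16] discuss the stability of relaxation under inhomogeneous perturbations. Transport caused by local heating or by an oscillating temperature is known in physics [10, 14]. Forest formulas are those of Freidlin and Wentzell [4]; see also [13] for entrywise perturbations of homogeneous chains. The amplification of a bias by runs goes back to Cover [3], and we use it in a form close to that of Gimbert and Oualhadj [6] and Rote [15, Section 11.3].

Section 2 proves the upper bounds. Section 3 gives the converse in Theorem 1.1 and proves Theorem 1.2. The landscape of Theorem 1.3 is built in Section 4 and studied in Section 5. Throughout, $c$ and $C$ are positive constants independent of $\beta$, of the schedule and of the starting point.

## 2. An upper bound in terms of wells

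A bound on hitting times is not enough here, because a varying temperature could send two copies of the chain through the global minimum at different times. We will find a point at which all copies can be gathered at one prescribed time.

Since $1-a$ is submultiplicative, for any shift-invariant class of schedules,

$$\inf_b a(P_{b_1}\cdots P_{b_n})\ge\varepsilon\quad\Longrightarrow\quad\sup_b\tau(b)\le n\lceil1/\varepsilon\rceil.\tag{2}$$

By (1), $P_{\beta'}\ge e^{-o(\beta)}P_\beta$ entrywise, uniformly in $\beta'\le\beta$. Hence (2) gives $H_4(\theta)\le\bar h(\infty)$. The constant schedule gives $H_4(\theta)\ge H_3$.

Let $\theta>0$. Let $\mathcal P_\beta$ be the closure of the set of kernels each of whose rows is the corresponding row of some product $P_{b_1}\cdots P_{b_l}$ with all $b_i\in[\theta\beta,\beta]$. Uniformly over $P\in\mathcal P_\beta$,

$$e^{-\beta\bar V(x,y)-o(\beta)}\le P(x,y)\le e^{-\theta\beta\bar V(x,y)+o(\beta)}.\tag{3}$$

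A *controlled chain* chooses its kernel in $\mathcal P_\beta$ at each step, as a function of its past. Our chains, observed every $l$ steps, are of this kind. A path along which $\bar V$ vanishes is called *null*. Every point $z$ of a well lies on a simple cycle along which $V$ vanishes, so $\bar V(z,z)=0$.

Fix disjoint nonempty sets $A,D\subset S$ and $s>0$. Send the chain to a cemetery $\partial$ with probability $e^{-\beta s}$ at each step. For $x\in A$, let $u^+(x)$ and $u^-(x)$ be the supremum and infimum, over controls, of the probability that the chain started at $x$ first leaves $A$ through $D$.

A *forest* is a map $F:A\to S\cup\{\partial\}$ without cycles. It is *good* if all its orbits leave $A$ through $D$. Its cost is $\sum_{x\in A}\bar V(x,F(x))$, where $\bar V(x,\partial)=s$. Let $W$ be the least cost of a good forest and $G(s)$ the least cost of any forest. The function $G$ is continuous and nondecreasing, and

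$$G(s)\le s\cdot\operatorname{card}\{\text{wells contained in }A\}.\tag{4}$$

Indeed, send one point of each such well to $\partial$. From every other point, a null path leads to one of these points or out of $A$.

**LEMMA 2.1.** *(i) If $\min_Au^+\ge e^{-o(\beta)}$ along a sequence $\beta\to\infty$, then $\theta W\le G(s)$.*

*(ii) We have $\min_Au^-\ge e^{-\beta r-o(\beta)}$ with $r=W-\theta G(s/\theta)$. If $A\cup D=S$, this also holds with $r=(W-\theta G(s)-(1-\theta)s)_+$.*

**PROOF.** The functions $u^\pm$ satisfy the dynamic programming equations

$$u^\pm(x)=(1-e^{-\beta s})\operatorname*{ext}_{P\in\mathcal P_\beta}\Big(P(x,D)+\sum_{y\in A}P(x,y)u^\pm(y)\Big),$$

where ext is a maximum for $u^+$ and a minimum for $u^-$. The rows can be chosen separately, so a single kernel $P^\pm$ attains all the extrema. The resulting linear system has a unique solution. Thus $u^\pm$ is the exit probability of the homogeneous chain $P^\pm$.

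Consider a homogeneous killed chain with exit probability $u$. Weight each forest by the product of its transition probabilities, and let $\gamma$ be the proportion of the total weight carried by good forests. Wilson's algorithm [18] samples a forest proportionally to its weight by running independent walks from the points of $A$, in any order, stopping each at the part already built and erasing its loops. The result is good if all the unstopped walks leave $A$ through $D$, and only if the first one does. Therefore

$$\prod_{x\in A}u(x)\le\gamma\le\min_{x\in A}u(x).$$

By (3), $\gamma\le\exp(\beta G(s)-\theta\beta W+o(\beta))$. Applied to $P^+$, this proves (i).

For $P^-$, the good forests weigh at least $e^{-\beta W-o(\beta)}$, and every forest weighs at most $e^{-\theta\beta G(s/\theta)+o(\beta)}$. If $A\cup D=S$, a forest which is not good has an arrow to $\partial$, so it weighs at most $\exp(-\beta(\theta G(s)+(1-\theta)s)+o(\beta))$. This proves (ii). $\square$

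The killed chain survives $\lceil\beta^2e^{\beta s}\rceil$ steps with probability at most $e^{-\beta^2}$. So the bounds in (ii) also apply to the probability of reaching $D$ within that many steps.

Let $g$ be a global minimum of the virtual potential, that is, of the rate function of the invariant probabilities. This potential does not increase along null paths, so we may take $g$ in a well. We use the following fact from [11, Remark 4.6(a)]: under $P_\beta^l$, the mean hitting time of $g$ from any point is at most $\exp(\beta H_3+o(\beta))$.

**PROPOSITION 2.2.** *We have $\bar h(\infty)\le\kappa H_3$. For $0\le\theta\le1$, uniformly over schedules with values in $[\theta\beta,\beta]$, the mean hitting time of $g$ is at most*

$$\exp\big(\beta(1+(1-\theta)(\kappa-1))H_3+o(\beta)\big).$$

**PROOF.** Take $A=S\setminus\{g\}$, $D=\{g\}$ and $s>H_3$. Lemma 2.1(i) with $\theta=1$, together with (4), gives $W\le G(s)\le\kappa s$.

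Follow a cheapest good forest and then wait at $g$. Under any schedule bounded by $\beta$, this puts the chain at $g$ at time $l\operatorname{card}(S)$ with probability at least $e^{-\beta W-o(\beta)}$. Letting $s\downarrow H_3$ proves the first assertion, and the second for $\theta=0$.

For $\theta>0$, apply Lemma 2.1(ii) with $\theta s$ in place of $s$. The point $g$ is reached within $e^{\theta\beta s+o(\beta)}$ steps with probability at least $e^{-\beta(1-\theta)W-o(\beta)}$. The exponent of the mean hitting time is thus at most $\theta s+(1-\theta)\kappa s$. $\square$

**PROOF OF THE UPPER BOUND IN THEOREM 1.1.** Proposition 2.2 settles $\theta=0$, so let $\theta>0$. Take a sequence $\beta\to\infty$ realizing $H_4(\theta)$. After extraction, we may assume that

$$\beta^{-1}\ln\sup_{\text{controls}}\mathbb P_x[y\text{ is reached within }e^{\beta s}\text{ steps}]$$

converges in $[-\infty,0]$ for all $x,y$ and all rational $s>0$. Let $t(x,y)$ be the infimum of those $s$ for which the limit is zero. For $s<t(x,y)$, the probability is exponentially small under every control.

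Concatenating controls gives $t(x,z)\le t(x,y)\vee t(y,z)$. By (3), $t(x,y)=0$ exactly when a null path leads from $x$ to $y$. The constant inverse temperature $\theta\beta$ gives $t(x,g)\le\theta H_3$.

Starting from $S_0=S$, define

$$t_j=\min_{z\in S_j}\max_{x\in S_j}t(x,z),$$

and let $z_j$ attain the minimum. If $t_j>0$, the relation $t(x,y)<t_j$ is a preorder. We then let $S_{j+1}$ be one of its closed communicating classes contained in $\{y:t(z_j,y)<t_j\}$. By induction, $t_{j+1}<t_j$ and $S_{j+1}\subsetneq S_j$. The construction stops at an index $k$ with $t_k=0$. We have $t_0\le\theta H_3$, and $k\ge1$ because there are at least two wells.

No null path leaves any $S_j$. The set $S_k$ contains exactly one well, to which $z_k$ belongs. So the numbers $\kappa_j$ of wells contained in $A_j=S_j\setminus S_{j+1}$ add up to $\kappa$. Furthermore $\kappa_0\ge1$. Otherwise a null path would lead from every $x$ to $S_1$, and any $z\in S_1$ would satisfy $\max_xt(x,z)<t_0$.

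Let $W_j$ and $G_j$ correspond to $A=A_j$ and $D=S_{j+1}$. Take $t_j<s<t_{j-1}$, where $t_{-1}=\infty$. From each point of $A_j$, some control reaches $S_{j+1}$ within $e^{\beta s}$ steps with probability $e^{-o(\beta)}$. Leaving $S_j$ within that time is exponentially unlikely. Thus Lemma 2.1(i) applies, and letting $s\downarrow t_j$ gives

$$\theta W_j\le G_j(t_j)\le\kappa_jt_0.$$

It follows that $W_j-\theta G_j(t_j)\le(\theta^{-1}-\theta)\kappa_jt_0$. Put

$$r_0=(\theta^{-1}-\theta)\kappa_0t_0-(1-\theta)t_0\ge0,\qquad r_j=(\theta^{-1}-\theta)\kappa_jt_0\quad(j\ge1).$$

Given $\varepsilon>0$, now apply Lemma 2.1(ii) with $s$ slightly *smaller* than $t_j$. From any point of $S_j$ and under any control, $S_{j+1}$ is reached within $n_j=\lceil\beta^2e^{\beta s}\rceil$ steps with probability at least $e^{-\beta(r_j+\varepsilon)}$, for $\beta$ large. Since $s<t_j$, the chain then stays in $S_{j+1}$ until time $n_j$ with probability tending to one.

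Use successive intervals of lengths $n_0,\dots,n_{k-1}$, followed by $\operatorname{card}(S)$ steps along a null path to $z_k$. The total duration is at most $e^{\beta t_0}$. From every starting point and under every control, the chain ends at $z_k$ with probability at least $\exp(-\beta\sum_j(r_j+\varepsilon)-o(\beta))$. By (2),

$$H_4(\theta)\le t_0+\sum_{j<k}r_j=\big(\theta+(\theta^{-1}-\theta)\kappa\big)t_0\le\big(\theta^2+(1-\theta^2)\kappa\big)H_3.\qquad\square$$

## 3. Two ways of slowing down

From now on all algorithms are classical. Let $d(x,y)$ be the least total ascent of $U$ along a path from $x$ to $y$, and let $H(x,y)$ be the least value of the maximum of $U$ along such a path. For any global minimum $g$,

$$H_3=\max_x\big(H(x,g)-U(x)\big),\qquad\bar h(\infty)=\max_{x,y}\min_z\big(d(x,z)\vee d(y,z)\big).\tag{5}$$

For the first formula, see [11, Section 4 and Remark 4.6(a)]. The second holds because $d$ is the rate matrix of $(P_\beta^n)$ for $n\ge\operatorname{card}(S)$.

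We will often use the following union bound. Conditionally on any past, the probability of making successively, at steps belonging to a set $I$, ascents of sizes at least $v_1,\dots,v_k>0$ is at most

$$\prod_{i=1}^k\sum_{n\in I}e^{-b_nv_i}.\tag{6}$$

**PROOF OF THE CONVERSE IN THEOREM 1.1.** Take a segment carrying the wells $w_0,\dots,w_\kappa$ in this order, and propose each neighbor with probability $1/4$. Set $U(w_0)=-\kappa$ and $U(w_i)=0$ for $i\ge1$. The way from $w_i$ to $w_{i-1}$ begins with $m$ ascents of size $1/m$. It ends with a single descent if $i\ge2$, and with $m(\kappa+1)$ descents of size $1/m$ if $i=1$. By (5), $H_3=1$.

Let $B=\lceil\beta^2\rceil$ and $M=B\lceil\beta^2e^{\theta\beta}\rceil$. Take $b_n=\theta\beta$ when $B$ divides $n$, and $b_n=\beta$ otherwise. A *move* is a piece of trajectory joining two different wells and visiting no well in between. It is *outward* if the index increases, and *inward* otherwise.

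From any point, a well is reached in a bounded number of steps with probability at least $c$. In a bounded interval around each hot step, the chain therefore has probability at least $ce^{-\theta\beta}$ of visiting $\{w_0,w_\kappa\}$ or making an outward move. Consequently, each of the following holds with probability at least $1-Ce^{-c\beta^2}$:

- a given interval of $B$ times contains a visit to a well;
- a given interval of $M$ times contains a visit to $\{w_0,w_\kappa\}$ or $\kappa$ outward moves.

On an exponential time scale we may assume that both hold for all intervals. A move then contains at most one hot step.

By (6), such an inward move starts at a given time with conditional probability at most $\omega=B^me^{-\beta(1-1/m)}$. So $\kappa$ of them occur within $M$ steps, the first at a given time, with probability at most $M^{\kappa-1}\omega^\kappa$. As long as this does not happen, each visit to $w_\kappa$ is followed by another within $M$ steps, and $w_0$ is avoided. Similarly, a move from $w_0$ starts at a given time with probability at most $B^{m\kappa}e^{-\beta\kappa}$.

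Let $n=\lfloor e^{\beta s}\rfloor$, where $1<s<\kappa(1-1/m)-\theta(\kappa-1)$. The probability of visiting $w_0$ during $[n,n+B]$ tends to $0$ from $w_\kappa$ and to $1$ from $w_0$. By the Markov property, the two laws of $X_n$ are asymptotically singular. Together with $H_4(\theta)\ge1$, this gives

$$H_4(\theta)\ge1+(1-\theta)(\kappa-1)-\kappa/m.\qquad\square$$

The same example shows that the hitting time bound of Proposition 2.2 is optimal.

**PROOF OF THEOREM 1.2.** All the kernels considered dominate $P_\beta/2$, so (2) gives the upper bound. For the lower bound, assume $h=\bar h(\infty)>0$ and let $x,y$ attain the second maximum in (5). The sets

$$A_x=\{z:d(x,z)<h\},\qquad A_y=\{z:d(y,z)<h\}$$

are disjoint. Choose a tree of cheapest paths from $x$ spanning $A_x$, and likewise for $y$. Give inverse temperature $0$ to each edge from a child to its parent, and $\beta$ to all other edges.

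From any point of $A_x$, the chain reaches $x$ in a bounded number of steps with probability at least $c$. So it spends $B=\lceil\beta^2\rceil$ given consecutive times in $A_x\setminus\{x\}$ with probability at most $Ce^{-c\beta^2}$.

The heated edges in $A_x$ do not increase $d(x,\cdot)$. Hence every transition from $z\in A_x$ to a point $z'$ has probability at most $\exp(-\beta(d(x,z')-d(x,z))_+)$. Sum over the possible loop erasures of an exit path, and over the times at which their edges are taken. This shows that the chain started at $x$ leaves $A_x$ within $B$ steps with probability at most $CB^{\operatorname{card}(S)}e^{-\beta h}$.

Thus, for $s<h$, it stays in $A_x$ until time $e^{\beta s}$ with probability tending to one. The same holds for $y$ and $A_y$, which proves the theorem. $\square$

## 4. A landscape controlled by the temperature

In the first example of Section 3, the direction of the drift was fixed by the energy. We now build a landscape where it is decided by the proposal kernel, and where a schedule can amplify any outward bias.

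An *automaton* $\mathcal A$ consists of a finite set $Z$, an initial state $z_0$, a stochastic matrix $M_e$ for each letter $e$ of a finite alphabet, and a function $f:Z\to[0,1]$. For a word $u$, write $M_u$ for the corresponding product and put $\alpha(u)=M_uf(z_0)$. The automaton is *biased* if $\alpha(u)>1/2$ for some $u$.

Define a new automaton $\mathcal A'$ on $(\{+,-\}\times Z)\cup\{\text{wait},\text{yes},\text{no}\}$. It starts at wait, and its function is the indicator of yes. The old letters act on the coordinate in $Z$. There are two new letters, and states not mentioned are left fixed.

- The letter $\#$ sends $(+,z)$ to $(+,z_0)$ with probability $f(z)$, and $(-,z)$ to $(-,z_0)$ with probability $1-f(z)$. Otherwise it sends them to wait.
- The letter $\flat$ sends $(+,z)$ to yes, $(-,z)$ to no, and wait to $(+,z_0)$ or $(-,z_0)$ with equal probabilities.

Let $\mathcal A''=(\mathcal A')'$, with state space $Z''$ and initial state $z_0''$.

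**LEMMA 4.1.** *If $\mathcal A$ is not biased, neither is $\mathcal A''$. If $\mathcal A$ is biased, then for every $\lambda\ge1$ and all large $n$, some word $u$ of length at most $n$ satisfies $1-\alpha''(u)\le n^{-\lambda}$.*

**PROOF.** Just after a letter $\flat$, the mass outside $\{\text{yes},\text{no}\}$ is shared equally between the states $(\pm,z_0)$. Suppose the letters before the next $\flat$ form the word $u_1\#\cdots u_k\#u_{k+1}$, with the $u_i$ written in the old letters. The fractions of this mass then sent to yes and to no are

$$\tfrac12\prod_{i\le k}\alpha(u_i)\qquad\text{and}\qquad\tfrac12\prod_{i\le k}(1-\alpha(u_i)).$$

Applied twice, this gives the first assertion.

If $\alpha=\alpha(u)>1/2$, the word $\flat((u\#)^k\flat)^r$ satisfies

$$1-\alpha'\le\big((1-\alpha)/\alpha\big)^k+(1-\alpha^k/2)^r.$$

Hence $\sup\alpha'=1$. Apply the same inequality to $\mathcal A'$, with a fixed word for which $(1-\alpha')/\alpha'\le4^{-\lambda}$ and with $r=2^k$. For large $k$, the new word has length at most $3^k$, and

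$$1-\alpha''\le4^{-\lambda k}+\exp(-(8/5)^k/2)\le3^{-\lambda(k+1)}.\qquad\square$$

We start from an automaton with two letters, positive matrices and $0<f<1$. For Theorem 1.3 it will have a single state and $f=p$, so that it is biased exactly when $p>1/2$.

Increasing $\theta$ strengthens that theorem, so we assume $\theta\ge1/2$ and $\theta K>1$. Fix integers $E\ge(1+\theta)/(1-\theta)$ and $m\ge100/(1-\theta)$, and put

$$\eta=\theta(E+1)\le E-1,\quad\Gamma=K(E+1),\quad\rho=\frac{\theta}{3m},\quad N=\lceil\Gamma/\rho\rceil,\quad L=3N+1.$$

The set of *junctions* is

$$\mathcal J=\{1,\dots,L\}\times\big((Z''\times\{0,1\})\cup\{\dagger\}\big),$$

and the first coordinate is the *level*. Define nine stochastic matrices $R_1,\dots,R_9$ on $\mathcal J$, associated with the following letters. Again, states not mentioned are left fixed.

- Each of the six letters $e$ of $\mathcal A''$ sends $(\ell,z,0)$ to $(\ell,z',1)$ with probability $M_e''(z,z')$.
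- NEXT sends $(\ell,z,1)$ to $(\ell,z,0)$.
- START sends every junction of level $\ell$ to $(\ell,z_0'',0)$.
- END sends $(\ell,z,\cdot)$ to $((\ell+1)\wedge L,\dagger)$ if $z$ is the state yes of $\mathcal A''$, and to $((\ell-1)\vee1,\dagger)$ otherwise.

Each $R_j$ is idempotent. If $\mathcal A$ is not biased, then for every word $v$,

$$R_v\big((\ell,\dagger),\{\text{level}\le\ell\}\big)\ge2^{-L}.\tag{7}$$

Indeed, $v$ determines which occurrences of END act on a state other than $\dagger$. Each of these follows a fresh START, so they choose their directions independently, each going down with probability at least $1/2$. It is enough that the last $L$ of them, or all of them if there are fewer, go down.

We now describe the landscape. Junctions have energy $0$, and an additional point $g$ has energy $-\Gamma$. They are linked by weighted paths with disjoint interiors, called *roads*. Put $h_j=1+(10-j)^2/m$.

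- Whenever $R_j(w,w')>0$, a *tooth of type $j$* and of weight $R_j(w,w')$ leads from $w$ to $w'$. From its front at $w$, it makes $j$ ascents of size $h_j/j$, then $mh_j$ descents of size $1/m$.
- From each junction of level $\ell$, a *pass* of weight $1$ leads to $(\ell-1,\dagger)$. It makes $m$ ascents and $m$ descents of size $1/m$. When $\ell=1$, its last descent goes to $g$ instead.
- At each junction starts a *dead end*, made of $m$ ascents of size $1/m$.

Any entrance to a road from a junction, other than the front of a tooth, is called a *slope*. Every slope begins with $m$ ascents of size $1/m$. We choose the weights of the dead ends so that the slopes at each junction have total weight $\Lambda=10\operatorname{card}(\mathcal J)+2$.

The points defined so far are the *sites*. In each edge $xy$ of a road, insert a *saddle* of energy $U(x)\vee U(y)+E$. Finally, join each site $x\ne g$ to $g$ through a further saddle of energy $U(x)+\Gamma$, called its *shortcut*. This defines $S$ and $U$.

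Let $\pi$ equal $1$ on $\mathcal J\cup\{g\}$ and the weight of a road on its interior. Give the shortcut of $x$ the value $\pi(x)$. With $q=1/(2\Lambda\operatorname{card}(S))$, set

$$Q(y,x)=q,\qquad Q(x,y)=q\pi(y)/\pi(x)$$

for each site $x$ and adjacent saddle $y$. Put the remaining mass, which is at least $1/2$, on the diagonal. The kernel $Q$ is irreducible and reversible with respect to $\pi$. It is affine in the matrices and the function of $\mathcal A$. The graph and $U$ do not depend on these data.

**LEMMA 4.2.** *We have $H_3=E+1$ and $\bar h(\infty)=\Gamma$.*

**PROOF.** The passes give $H(w,g)=E+1$ for every junction $w$, since no tooth or shortcut is lower. From any other site $x\ne g$, a junction can be reached without exceeding $U(x)+E$. From a saddle one descends to a site. By (5), $H_3=E+1$.

The shortcuts give $d(x,g)\le\Gamma$ for all $x$. A path from level $L$ to $g$ uses a shortcut or crosses at least $L\ge K$ roads, so its total ascent is at least $\Gamma$. Leaving $g$ also costs at least $\Gamma$. The second formula in (5) concludes. $\square$

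Let $S^*$ consist of $g$ and the shortcuts. An *excursion* begins with a step out of a junction and ends at the next visit to $\mathcal J\cup S^*$. It *reads $j$* if it enters a tooth of type $j$ at the front and leaves it at the other end. It commits a *fault* when, having entered a slope, it reaches the $m$th site of that slope. Any other excursion ends in $S^*$ or where it began.

Up to the first fault or visit to $S^*$, define the *trace* of the trajectory as follows. At each time, it records whether the chain is at a junction, in $S^*$, on a slope entered from a junction, or in a tooth entered at the front. In the last two cases it also records the distance from the entrance, and in the last case the type of the tooth.

**LEMMA 4.3.** *Let the chain start at a junction $w$, under any schedule. Given its trace, in which the word $v$ is read, the last junction visited has law $R_v(w,\cdot)$. If the trace ends with a fault, then given also that junction, the fault occurs on the pass leading down from it with probability $1/\Lambda$.*

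**PROOF.** At every junction, the total proposal probabilities are $q$ for the fronts of each type, $q\Lambda$ for the slopes and $q$ for the shortcut. Inside roads, all proposal probabilities between neighbors equal $q$. The energy differences met before a fault are functions of the trace.

The probability of a trajectory is therefore a function of its trace, multiplied by one factor for each road entered. This factor is $R_j(w_1,w_2)$ for a tooth from $w_1$ to $w_2$, and the weight divided by $\Lambda$ for a slope. At each entrance these factors sum to one. Summing over the roads from which the chain turned back gives the result. $\square$

We also need a bound on durations. An interior site has at most three adjacent saddles, all at least $E$ above it, and one of them is exactly $E$ above it and leads downhill. So, whatever the schedule, a departure from this site leads directly to a given lower neighboring site with probability at least $1/6$. If $b_n\le\beta+1$, the mean holding time at such a site is at most $Ce^{\beta E}$. The hitting time $T$ of $\mathcal J\cup S^*$ then satisfies

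$$\mathbb E_x[T]\le Ce^{\beta E},\qquad\mathbb P_x[T\ge B]\le Ce^{-c\beta^2},\qquad\text{where now }B=\lceil\beta^2e^{\beta E}\rceil.\tag{8}$$

## 5. Dependence on the proposal kernel

Theorem 1.3 follows from Lemma 4.2 and the next result.

**PROPOSITION 5.1.** *The conclusions of Theorem 1.3(i) hold if $\mathcal A$ is not biased. Those of Theorem 1.3(ii) hold if it is biased.*

**PROOF IN THE UNBIASED CASE.** Consider a schedule bounded by $\beta$, and write $T_g$ for the hitting time of $g$.

A stay at a junction and the following excursion have total mean duration at most $Ce^{\beta(E+1/m)}$. The excursion enters a slope with probability at least $c$, since slopes have the lowest first saddle. From the first site of the slope, each of the next $m-1$ climbs succeeds directly with probability at least $e^{-\beta/m}/6$. So each excursion commits a fault with conditional probability at least $ce^{-\beta(1-1/m)}$.

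Call a *stage* the time from a junction to the end of the first excursion which commits a fault or reaches $S^*$. Its conditional mean duration is thus at most $Ce^{\beta(E+1)}$.

From the summit of a pass, the two ends are equally likely, by symmetry. By Lemma 4.3 and (7), a stage starting at $(\ell,\dagger)$ therefore ends in $S^*$, or at some $(\ell',\dagger)$ with $\ell'<\ell$, with probability at least $2^{-L-1}/\Lambda$. From an arbitrary junction, the same holds with $\ell$ replaced by $L$. Hence $S^*$ is reached within $L$ stages with probability at least $c$. A shortcut leads to $g$ in one step with probability $q$, so

$$\max_x\mathbb E_x[T_g]\le Ce^{\beta H_3}.\tag{9}$$

Put $\delta_n=e^{-\Gamma b_n}$. From any point, the steps $n-1,n,n+1$ produce a visit to $g$ with probability at least $q^3\delta_n$: go to or stay at a site, then cross its shortcut. Using the best residue class of $n$ modulo $3$, we get

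$$\mathbb P[g\text{ is not visited during }[s,t]\mid X_s]\le C\exp\Big(-c\sum_{s<n\le t}\delta_n\Big).\tag{10}$$

On the other hand, the chain leaves $g$ at step $n$ with probability at most $\frac12e^{-b_n}\delta_n$.

Let $t$ be the first time at which either (9) with Markov's inequality, or (10) with $s=0$, guarantees $\mathbb P_x[T_g>t]\le1/2$. Then $t\le Ce^{\beta H_3}$ and $\sum_{n\le t}\delta_n\le C$. For every $x$,

$$\mathbb P_x[X_t=g]\ge\tfrac12\prod_{n\le t}(1-\delta_n/2)\ge c.$$

Dobrushin's coefficient does not decrease when factors are added, so (2) gives $H_4(0)=H_3$.

Finally, let $b_n\to\infty$ with $\limsup b_n/\ln n<1/H_3$. By (9), $g$ is visited during $[t/2,t]$ with probability tending to one. Decomposing according to the last exit from $g$ and using (10), we obtain

$$\mathbb P[X_t\ne g]\le o(1)+C\sum_{t/2<s\le t}e^{-b_s}\delta_s\exp\Big(-c\sum_{s<n\le t}\delta_n\Big)\le o(1)+C\sup_{s>t/2}e^{-b_s}.$$

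This tends to zero. $\square$

In the biased case, we select a letter by the duration of a hot period. For $1\le i\le9$, put

$$s_i=2\theta(10-i)/m,\qquad\gamma_i=\theta\big(1+(100-i^2)/m\big).$$

Our choice of constants gives

$$\theta h_j+js_i=\gamma_i+3\rho(i-j)^2,\qquad\gamma_i+3\rho\le1,\qquad1/m\le s_i\le\theta.\tag{11}$$

A *pulse of type $i$* consists of five parts:

1. $B$ steps at $\beta$;
2. one step at each value $\eta^{-1}\ln(e^{\eta\theta\beta}+n)<\beta$, $n\ge1$, in decreasing order;
3. $\lceil e^{\beta(\theta E-s_i)}\rceil$ steps at $\theta\beta$;
4. the second part in reverse order;
5. $B$ steps at $\beta$.

It is $\eta$-slow, and it lasts at most $5B$ steps for $\beta$ large. We always follow it by at least $B$ steps with values in $[\beta,\beta+1]$.

An excursion is *short* if it lasts at most $B$ steps. An *error* is a short excursion which begins in a pulse of some type $i$ and either commits a fault or reads a letter $j\ne i$.

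**LEMMA 5.2.** *Let $\beta$ be large and consider a pulse of type $i$. Conditionally on any past, a new error begins in it with probability at most $\exp(-\beta(\gamma_i+3\rho)+o(\beta))$. From any position at its beginning, the pulse contains a reading of $i$ or a visit to $S^*$ with probability at least $ce^{-\beta\gamma_i}$.*

**PROOF.** For $v>0$, let $\Phi(v)$ be the sum of $e^{-b_n(E+v)}$ over the pulse and the next $B$ steps. Since $E-\eta\ge1$, the second and fourth parts each contribute at most

$$\sum_{n\ge1}(e^{\eta\theta\beta}+n)^{-(E+v)/\eta}\le\eta e^{-\theta\beta(v+1)}.$$

Adding the other parts and using $s_i\le\theta$, we find

$$\Phi(v)\le C\beta^2\exp\big(-\beta\min(v,\theta v+s_i)\big).$$

By (6), a short reading of $j$ has probability at most $\Phi(h_j/j)^j$, and a short excursion with a fault has probability at most $\Phi(1/m)^m$. The corresponding exponents are $\min(h_j,\theta h_j+js_i)$ and $1$. For $j\ne i$, both are at least $\gamma_i+3\rho$, by (11).

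For the lower bound, (8) shows that the chain reaches $\mathcal J\cup S^*$ during the first part with probability tending to one. If it is at a junction, it stays there until the third part with probability at least $1-\Phi(1/m)$.

Cut the third part into $i$ intervals of nearly equal length. The probability of holding at a site throughout such an interval tends to one, because $s_i>0$. Summing over the time of the jump, the probability of making exactly one climb along a tooth of type $i$ in the interval is at least $ce^{-\beta(s_i+\theta h_i/i)}$. The summit is thus reached with probability at least $ce^{-\beta\gamma_i}$. The chain then descends the far side with probability at least $c$, and by (8) we may require it to finish before the end of the pulse. $\square$

**PROOF OF PROPOSITION 5.1 IN THE BIASED CASE.** For $\beta$ large, Lemma 4.1 provides a word $e_1\cdots e_n$ with $n\le e^{\rho\beta/2}$ and $1-\alpha''\le e^{-\Gamma\beta}$. A *block* of type $i$ is a succession of $\lceil\beta^2e^{\beta\gamma_i}\rceil$ pulses of type $i$. A *round* is the succession of blocks corresponding to

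$$\text{START},\ e_1,\ \text{NEXT},\ e_2,\ \text{NEXT},\ \dots,\ e_n,\ \text{END}.$$

It has at most $e^{\rho\beta}$ blocks, and by (11) its duration $\Delta$ is at most $e^{\beta H_3}$. By Lemma 5.2, a new error begins in a given round with conditional probability at most $e^{-\rho\beta}$.

Start at a junction of level $L$ and run successive rounds. We allow their parameters $\beta$ to increase, by at most $1$ from one round to the next. Stop the chain when it reaches $S^*$, and assign each excursion to the round in which it begins. A round has a *mishap* if one of the following occurs.

(a) One of its excursions is not short, or ends at a shortcut.

(b) One of its blocks ends, before the chain is stopped, without containing a reading of its letter.

(c) Every block contains a reading of its letter, and no excursion of the round commits a fault, reads a wrong letter or reaches $S^*$. Yet these excursions do not take the level from its initial value $\ell$ to $(\ell+1)\wedge L$.

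(d) More than $N$ errors begin in this round and the next $4N-1$.

By (6) and (8), the probability of (a) is at most $\Delta(Ce^{-c\beta^2}+2e^{-\theta\Gamma\beta})$. By Lemma 5.2, that of (b) is at most $\Delta e^{-c\beta^2}$. The first sentence of (c) describes an event of the trace, on which the word read is the word of the round with some letters repeated. Since the $R_j$ are idempotent, Lemma 4.3 bounds the probability of (c) by $e^{-\Gamma\beta}$. The strong Markov property at the ends of successive errors bounds that of (d) by $(4Ne^{-\rho\beta})^{N+1}\le e^{-\Gamma\beta}$. Altogether, for $\beta$ large,

$$\mathbb P[\text{a given round has a mishap}]\le3\Delta e^{-\theta\Gamma\beta}.\tag{12}$$

We claim that $S^*$ is not reached before a round with a mishap. By (a), it could only be reached through a pass to $g$, which we regard as level $0$. A round with neither error nor mishap takes the level from $\ell$ to $(\ell+1)\wedge L$.

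In a round with $j\ge1$ errors, the level changes only at errors and at readings of END in the last block, each time by one unit. A reading of END leaves the chain in a state $\dagger$, which END fixes. So two readings of END in that block which both change the level are separated by an error. The level therefore decreases at most $2j+1\le3j$ times.

Consider now $4N$ rounds beginning at level $L$. By (d), the level decreases at most $3N<L$ times during them, so $g$ is avoided. At least $3N$ of these rounds have no error. If none of the $4N$ rounds ended at level $L$, each of those would raise the level by one, and the final level would be at least $L$, a contradiction. So some round ends at level $L$, and we repeat the argument from there. This proves the claim.

First keep $\beta$ fixed. By (12), the chain reaches $g$ before time $n$ with probability at most $3(n+e^{\beta H_3})e^{-\theta\Gamma\beta}$. The chain started at $g$ leaves it before time $n$ with probability at most $ne^{-\theta\Gamma\beta}$. Since $\theta\Gamma>H_3$, it follows that

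$$\tau(b)\ge ce^{\theta\Gamma\beta}.$$

This schedule has values in $[\theta\beta,\beta]$ and is $\eta$-slow, with $\eta=\theta H_3$.

Next let $2H_3\le k<\theta\Gamma$. Take $b_n=k^{-1}\ln n$ up to a large time $n_1$. Let the $r$th round occupy the steps $n_r<n\le n_{r+1}$, with parameter $\beta_r=k^{-1}\ln n_r$. Then $n_{r+1}-n_r\le n_r^{1/2}$, and so

$$e^{\eta\beta_{r+1}}-e^{\eta\beta_r}\le n_r^{1/2}\,n_r^{\eta/k-1}\le1.$$

The schedule is thus $\eta$-slow and satisfies the required bounds. By (12), the probability of any mishap is at most

$$3\sum_r(n_{r+1}-n_r)\,n_r^{-\theta\Gamma/k},$$

which is less than $1$ for $n_1$ large. A chain started at level $L$ has positive probability of not moving until time $n_1$, and then of avoiding $g$ forever. $\square$

We close with some consequences and a question.

**REMARK 5.3.** (a) Under the assumptions of Theorem 1.1, suppose that $(\theta-o(1))\ln n\le kb_n\le(1+o(1))\ln n$ with

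$$k>\big(1+(1-\theta^2)(\kappa-1)\big)H_3.$$

This bound is continuous in $\theta$, so $a(P_{b_{n+1}}\cdots P_{b_{2n}})\ge1/2$ for all large $n$. The annealing algorithm therefore forgets its initial condition. Neither monotonicity of the schedule nor regularity of $\beta\mapsto P_\beta$ is needed.

(b) The speed in Theorem 1.3(ii) is essentially optimal. Let $\eta>\eta'>H_3$. An $\eta$-slow schedule started at a large value $\gamma$ stays in $[\gamma-1,\gamma+1]$ for $e^{\eta'\gamma}$ steps. Since $H_4(\theta)\to H_3$ as $\theta\to1$, it relaxes within that time. A schedule which stays below a fixed value relaxes in bounded time. Hence every $\eta$-slow schedule bounded by $\beta$ has $\tau(b)\le C+e^{\eta'\beta}$. So no slowing down occurs for $\eta>H_3$, while for any fixed ratio $\eta/H_3<1$ the exponent can be an arbitrarily large multiple of $H_3$.

(c) No algorithm decides whether two given positive rational stochastic $20\times20$ matrices have a product whose $(2,1)$ entry exceeds $1/20$ (Hirvensalo; see [15, Theorem 6]). Use these matrices in $\mathcal A$, with $z_0=2$ and $f=\frac12+\frac12(\mathbf 1_{\{1\}}-\frac1{20})$. By Proposition 5.1, on one fixed landscape, the equality $H_4(0)=H_3$ cannot be decided from a rational proposal kernel.

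(d) We do not know whether $\theta^2$ can be replaced by $\theta$ in the upper bound of Theorem 1.1. The square appears because Lemma 2.1 compares the best control with the worst one. Proposition 2.2 shows that it is not needed for the hitting time of a global minimum.
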